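# Foresight Without Dynamic Programming: Index Strategies for Patient Consumers with Logit Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-looking models of experiential learning lead to a dynamic program that grows exponentially in the number of brands, $J$. Lin, Zhang, and Hauser (2015) proposed Whittle's index as a substitute and supported it with two-brand simulations. We prove a guarantee. We assume independent brands with uniformly light-tailed qualities, logit shocks, bounded observable shocks, and a discount factor $\delta$ with $J(1-\delta)\le1$. For any $\kappa\in(0,1/2)$, the index strategy loses at most $C[1/J+J(J(1-\delta))^{\kappa}]$ in *total lifetime* utility relative to the exact optimum, where $C$ does not depend on $J$ or $\delta$. The loss therefore vanishes for sufficiently patient consumers as the number of brands grows. In the normal model with common variances, myopic learning instead loses an amount proportional to $J$.

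The same bound holds for a static rule that ranks brands by a risk-seeking certainty equivalent, and the exactly optimal consumer's purchases are close in relative entropy to that rule's. For markets with few brands we give a second static rule. With logit shocks alone, its cost of learning is at most twice the minimum as $\delta\to1$. This factor does not depend on the number of brands, the scale of the shocks, or the light-tailed priors.

**Keywords:** *experiential learning, Whittle's index, utility shocks, asymptotic optimality, risk preferences, multi-armed bandits.*

## 1. Introduction and Motivation

A household that buys coffee every week faces dozens of brands and knows little about most of them. Each purchase yields information as well as coffee. Meanwhile, promotions and passing tastes change which brand is cheapest to try. The household must decide what to learn and when to learn it.

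Without these fluctuations, the problem has an exact solution in which each brand is scored separately (Gittins and Jones 1974). Empirical choice models need the fluctuations, and with them the exact solution no longer applies. Lin, Zhang, and Hauser (2015, hereafter LZH) showed that Whittle's (1988) index remains well defined. They left its performance as an empirical question. Simulation cannot answer that question in large categories, because the optimal benchmark cannot be computed there. Yet large categories are where a simple strategy is most needed.

We study consumers whose horizon, $1/(1-\delta)$, is long relative to the number of brands. For the logit model with independent, light-tailed qualities, we ask (1) what the index becomes for such consumers, (2) how much it loses against the exact optimum, (3) how the optimal consumer behaves, and (4) what can be guaranteed when brands are few.

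For #1, the index converges to the solution of a static equation that does not involve the speed of learning. For #2, with many comparable brands and enough patience, the loss summed over the consumer's whole life tends to zero. For #3, in the same limit, the optimal consumer behaves as if she ranked brands by

$$\sigma\log \mathbb E\big[e^{\mu_j/\sigma}\mid\text{experience}\big]+\text{current shock}. \tag{1}$$

Here $\mu_j$ is mean quality and $\sigma$ is the logit scale. Foresight thus acts like risk seeking with coefficient $1/\sigma$. For #4, a correction to (1) for the strength of rival brands comes within a factor of two of the minimum cost of learning, in the patient limit and without observable shocks.

We state the model, place it in the literature, and then treat one brand, many brands, and few brands in turn. Proofs are in the appendices.

## 2. The Learning Problem

We use the canonical problem of LZH. There are $J\ge2$ brands. Brand $j$ has an unknown parameter $\theta_j$ with a known prior. Given $\theta_j$, successive purchases of the brand yield i.i.d. quality draws $q_j$ with mean $\mu_j$. Parameters and draws are independent across brands. Utility at occasion $t=0,1,\dots$ is

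$$u_{jt}=q_{jt}+x_{jt}+\epsilon_{jt}.$$

The observable shock $x_{jt}$ is the utility effect of price and promotion. The shock $\epsilon_{jt}$ is Gumbel with scale $\sigma$. All shocks are mutually independent, independent of qualities, and identically distributed over time. The consumer sees current shocks before choosing, and sees a quality draw only for the chosen brand $a_t$.

We measure utility in units of $\sigma$, so $\Pr(\epsilon\le z)=\exp(-e^{-z})$. We write $\xi_j=e^{x_j}$ and move a constant into quality so that $\mathbb E\xi_j=1$.

**Assumption 1.** *There are constants $B$ and $M_1,M_2,\dots$ such that, for every brand and every integer $r\ge1$,*
$$1/B\le\xi_j\le B,\qquad \mathbb E e^{r|\mu_j|}\le M_r,\qquad \mathbb E|q_j-\mu_j|^r\le M_r .$$

The assumption covers the normal and beta-Bernoulli models. Brands may differ, and priors need not be conjugate. When $J$ grows with these constants fixed, brands have comparable market shares.

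A strategy $\Pi$ maps past draws and current shocks to a brand. Its value is $V(\Pi)=\mathbb E\sum_t\delta^tu_{a_tt}$. Let $\Pi^*$ be the optimal strategy, $V^*$ its value, and $\rho=1-\delta$. Define

$$G(z)=\mathbb E\max_j(z_j+x_j+\epsilon_j)=\mathbb E_x\log\sum_j\xi_je^{z_j}+\text{Euler's constant}.$$

A fully informed consumer earns $\mathbb EG(\mu)/\rho$. The *cost of learning*, or Bayes regret, is $R(\Pi)=\mathbb EG(\mu)/\rho-V(\Pi)$. Its minimum is $R^*$.

Let $\mathbb E_t$ condition on the history before the shocks of occasion $t$. Under $\mathbb E_t$ the $\mu_j$ remain independent. Suppressing $t$, write

$$X_j=e^{\mu_j},\quad m_j=\mathbb E_t\mu_j,\quad y_j=\mathbb E_tX_j,\quad v_j=\operatorname{Var}_tX_j,\quad b_j=\log y_j-m_j\ge0 .$$

A second subscript, as in $b_{jk}$, denotes the same quantity after exactly $k$ draws. Let $n_j$ count past purchases of $j$. Let $p_j(x)$ be the probability of choosing $j$ given the history and $x$, and let $p_j=\mathbb E_xp_j(x)$.

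## 3. Related Literatures

### 3.1. Learning Models and Index Solutions

Erdem and Keane (1996) established the forward-looking approach to brand choice, and Ching et al. (2013) survey it. Shahrokhi Tehrani and Ching (2017) propose a heuristic based on the value of perfect information.

Standard asymptotic results for index policies let the number of chosen alternatives grow with the number available, and bound the loss per alternative (Weber and Weiss 1990; Brown and Smith 2020). Our consumer chooses one brand, and we do not divide the loss by $J$ or by the horizon. Attaching a charge to each purchase, as our proofs do, is an idea from Weber (1992). Our charges differ from his.

### 3.2. Patient Learning

Without shocks, Gittins' index in the normal model diverges as $\delta\to1$ (Russo 2021). A utility shock is a covariate in the sense of Woodroofe (1979). He and Sarkar (1991) show that myopia is asymptotically optimal with one unknown alternative. Raghavan et al. (2023) show that myopia is within polylogarithmic factors of the best Bayes regret under Gaussian perturbations. We measure additive loss, and on that finer scale myopia and foresight differ.

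In undiscounted experimentation games with background information, equilibrium depends on beliefs only through current and full-information payoffs (Bolton and Harris 2000; Keller and Rady 2020). Our one-brand result is an elementary relative of theirs. Our main results concern many uncertain brands.

### 3.3. Static Exploration Rules

Rule (1) is not new. It is the K-learning rule of O'Donoghue (2021), with the temperature fixed at $\sigma$. He tunes the temperature to bound regret against full information in problems without shocks. Logit shocks are equivalent to entropy regularization, for which Ji et al. (2026) also bound regret against full information. Our benchmark is the Bayes-optimal learner.

Sellke and Valiant (2026) use that benchmark and prove that Thompson sampling makes at most twice the minimum expected number of mistakes. Our factor of two concerns utility and a different rule. Unlike theirs, it requires patience.

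## 4. One Brand Against a Fixed Reward

Whittle's index comes from a sub-problem in which the consumer chooses at each occasion between one brand and a fixed reward $\lambda$. Drop the brand subscript and let $\psi(z)=\mathbb E(z+x+\epsilon)^+$. Let $U(\lambda)$ be the sub-problem's value in excess of $\lambda/\rho$, before current shocks are seen. Let $PU$ be its expectation after one more draw. The Bellman equation rearranges to

$$\rho U(\lambda)=\psi\big(I(\lambda)-\lambda\big),\qquad I(\lambda)=m+\delta\big(PU(\lambda)-U(\lambda)\big). \tag{2}$$

LZH (Proposition 1) show that the index $W$ is well defined. We use only its indifference condition, $W=I(W)+x+\epsilon$.

**Proposition 1.** *Under Assumption 1:*

*(a) For every $\delta$ and $\lambda$, $m\le I(\lambda)\le m+b$.*

*(b) As $\delta\to1$, Whittle's index at current shock $z=x+\epsilon$ converges to the unique solution of*
$$\mathbb E_t(\mu+z'-W)^+=\mathbb E(z'-z)^+, \tag{3}$$
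*where $z'$ is an independent copy of the shock.*

Equation 3 involves current beliefs but not the informativeness of future purchases. Shocks ensure that the brand will eventually be bought many times. A purchase today only brings that learning forward, which has finite value even without discounting. This finite limit is consistent with LZH's finding that their fit barely changes as $\delta$ moves from 0.90 to 0.99.

## 5. Many Brands

We compare the index strategy $\Pi_W$, myopic learning $\Pi_M$, and the *certainty-equivalent rule* $\Pi_C$. The last is rule (1), which maximizes

$$w_j=\log y_j+x_j+\epsilon_j .$$

Call a strategy *moderate* if it maximizes $m_j+h_j+x_j+\epsilon_j$ for some bonuses $h_j\in[0,b_j]$. The bonuses may depend on all beliefs and current shocks. All three strategies are moderate.

We measure a strategy's departure from $\Pi_C$ by

$$\ell_t=\mathbb E_t\big[\max_jw_j-w_{a_t}\big],\qquad L(\Pi)=\mathbb E\sum_t\delta^t\ell_t .$$

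### 5.1. The Index Strategy Loses Almost Nothing Over a Lifetime

Fix $\kappa\in(0,1/2)$ and put

$$\Delta=J(J\rho)^\kappa,\qquad \mathcal E=1/J+\Delta .$$

Throughout, $C$ denotes a constant that depends only on $\kappa$ and the constants in Assumption 1.

**Theorem 1.** *Suppose Assumption 1 holds and $J\rho\le1$. Then:*

*(a) $V^*-V(\Pi_W)\le C\mathcal E$ and $V^*-V(\Pi_C)\le C\mathcal E$.*

*(b) $L(\Pi^*)\le C\mathcal E$.*

*(c) Every moderate strategy satisfies*
$$\tfrac12L(\Pi)-C\mathcal E\;\le\;V^*-V(\Pi)\;\le\;\tfrac32L(\Pi)+C\mathcal E .$$

In particular, $\limsup_{\delta\to1}[V^*-V(\Pi_W)]\le C/J$. Adding brands makes the dynamic program harder and this guarantee better. Part (c) gives a converse: when $\mathcal E$ is small, a moderate strategy is nearly optimal only if it nearly follows rule (1).

The proof rests on an accounting argument. Expected utility is the score $w_j$ minus the charge $b_j$. Every strategy we consider eventually makes the $k$th purchase of every brand, so a patient consumer pays nearly the same total charges under each. She therefore does nearly best by maximizing the score. The work lies in bounding the effect of learning about one brand on the value of the others.

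### 5.2. Myopic Learning Loses a Constant Amount per Brand

**Proposition 2.** *In the setting of Theorem 1, suppose priors and draws are normal, with a common positive prior variance and a common noise variance. There is $c>0$, independent of $J$ and $\delta$, such that*
$$V^*-V(\Pi_M)\ge cJ-C\mathcal E .$$

Here the value of foresight, $V^*-V(\Pi_M)$, is at least of order $J$ once $J$ is large and $J\rho$ is small. The index strategy captures all of it except a fraction $O(J^{-2}+(J\rho)^\kappa)$. This fraction vanishes whenever $J\to\infty$ and $J\rho\to0$, at any rates.

### 5.3. Foresight Looks Like Risk Seeking

Call a household's observable shocks, purchases, and quality draws its *record*.

**Corollary.** *In the setting of Theorem 1, let $T\le1/\rho$. The relative entropy of the law of the first $T$ occasions' record under $\Pi^*$, with respect to its law under $\Pi_C$, is at most $C\mathcal E$.*

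The same bound holds if the researcher does not see quality draws. By Pinsker's inequality, reliably telling the two strategies apart takes at least order $1/\mathcal E$ independent households.

In the normal model with posterior variance $s_j^2$, score (1) is $m_j+s_j^2/(2\sigma)$ plus the shock, in original units. A myopic consumer with constant absolute risk aversion $r$ and common noise variance $\tau^2$ uses $m_j-r(s_j^2+\tau^2)/2$ plus the shock. The two rankings coincide when $r=-1/\sigma$.

LZH (§8.1) ask whether risk preferences can account for what looks like exploration. For patient, risk-neutral consumers in large categories, a myopic model with this particular risk preference reproduces optimal exploration almost exactly.

## 6. Few Brands

Rule (1) ignores the possibility that a brand is large relative to its rivals. We now correct for this. In this section there are no observable shocks. For $s\ge0$, define

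$$c_j(s)=\exp\big(\mathbb E_t\log(s+X_j)\big)-s,\qquad \beta_j(s)=\log c_j(s)-m_j .$$

Against known rivals of total logit weight $s$, a brand of known weight $c_j(s)$ gives the same expected full-information utility as brand $j$. Let $S_{-j}=\sum_{i\ne j}X_i$. The *rival-adjusted rule* $\Pi_R$ maximizes $m_j+h_j+\epsilon_j$, where

$$h_j=\mathbb E_t\,\beta_j(S_{-j}). \tag{4}$$

This rule requires expectations under current beliefs and no Bellman equation.

**Theorem 2.** *Suppose Assumption 1 holds, there are no observable shocks, and $J\rho\le1$. Then*
$$R(\Pi_R)\le2R^*+C\Delta .$$
*If only one brand has uncertain mean quality, the factor 2 may be replaced by 1.*

In any fixed market $\Delta\to0$ as $\delta\to1$. If some brand is uncertain, $R^*$ is at least the first occasion's regret, which is bounded away from zero. Hence $\limsup_{\delta\to1}R(\Pi_R)/R^*\le2$. This holds even if one brand dominates or the shocks are very small.

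## 7. Further Explorations

### 7.1. Observable Shocks with Few Brands

With observable shocks, replace $S_{-j}$ in (4) by $\sum_{i\ne j}\xi_iX_i/\xi_j$ and add $x_j$ to the score. Appendix F shows that the bound in Theorem 2 then holds with factor $2B^4$.

### 7.2. No Constant Factor Holds for Myopic Learning

Let one brand have known quality 0. Let the other have quality 0 or $-2H$ with equal probability, revealed by one purchase. A myopic consumer waits about $e^H$ occasions to try it. For large $H$ she loses about $\frac12\log2$ at each of them. Trying it at once costs at most $H+\log2$. As $\delta\to1$ and then $H\to\infty$, the ratio $R(\Pi_M)/R^*$ diverges.

## 8. Summary, Conclusions, and Future Research

For patient consumers facing many comparable brands and logit shocks, LZH's hypothesis of near optimality holds in a strong form. The index strategy's lifetime loss vanishes, and the optimal consumer nearly follows a static formula. In that regime, forward-looking choice probabilities can be approximated at the computational cost of myopic ones.

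The results have limits. Our constants are not explicit, and they may be large when quality uncertainty is large relative to $\sigma$. We therefore do not certify a particular application, such as four brands with $\delta=0.90$. We do not know whether the factor of two is attained. Short horizons, non-logit shocks, correlated priors, and advertising signals remain outside the theorems.

## Appendix A. Proof of Proposition 1

For fixed $\lambda$, let $f(X)=e^\lambda\psi(\log X-\lambda)$. Since $\psi'(z)=1-\mathbb E_x\exp(-\xi e^z)$,

$$f'(X)=\mathbb E_x\int_0^\xi\exp(-uXe^{-\lambda})\,du .$$

Using $\mathbb E\xi=1$ and $(1-e^{-a})/a\ge1/(1+a)$, we obtain

$$\frac1{1+BXe^{-\lambda}}\le f'(X)\le1,\qquad -B^2e^{-\lambda}\le f''(X)\le0. \tag{A1}$$

(a) A free draw can be ignored, so $PU\ge U$ and $I\ge m$. Full information bounds the value, so $\rho U\le\mathbb E_t\psi(\mu-\lambda)$. By (2) and concavity, $f(e^I)\le\mathbb E_tf(X)\le f(y)$. Hence $I\le\log y$.

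(b) The consumer can buy the brand $k$ times and then act forever on the resulting posterior mean $m'$. Thus $\liminf_{\delta\to1}\rho U(\lambda)\ge\mathbb E_t\psi(m'-\lambda)$. As $k\to\infty$, $m'\to\mu$ in $L^1$, and $\psi$ is Lipschitz. Therefore $\rho U(\lambda)\to\mathbb E_t\psi(\mu-\lambda)$.

This limit decreases continuously and strictly from $\infty$ to 0, and $\rho U$ is nonincreasing in $\lambda$. By (2), the index solves $\rho U(W)=\psi(-z)$. It therefore converges to the unique root of (3). ∎

## Appendix B. Choice Probabilities and Learning Rates

From here on, $J\rho\le1$ and the strategy is either optimal or moderate. Let $\omega$ collect all parameters and all potential quality draws. Given the history, $a_t$ is independent of $\omega$.

Put $\alpha=(1+\kappa)/3\in(1/3,1/2)$ and $\eta_t=(1+t/J)^{-\alpha}$. For fixed $a\in(0,1)$, the sum $\sum_kd^k(1+k)^{-a}$ is at most a constant times $(1-d)^{a-1}$ for all $d\in[0,1)$. Together with $3\alpha>1$, this gives

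$$\sum_t\eta_t^3\le CJ,\qquad \rho\sum_t\delta^t\eta_t\le C(J\rho)^\alpha,\qquad \rho\sum_t\delta^t\eta_t^2\le C(J\rho)^{2\alpha}. \tag{B1}$$

Write $\langle Z\rangle=\mathbb E\sum_t\delta^tZ_t$. Write $Z=O_*(a)$ if $\|Z\|_r\le C_ra$ for every finite $r$, uniformly in the brand, $J$, $t$, $k$, $\delta$, and the strategy. Such bounds can be added and multiplied, and they survive conditional expectation. We use two further rules.

- **(R1)** If $Z_i>0$ and $1/Z_i=O_*(1)$ on a fixed set of at least $J/2$ brands, then $1/\sum_iZ_i=O_*(1/J)$. This follows from the arithmetic–harmonic mean inequality.
- **(R2)** If $Z_k=O_*((1+k)^{-a})$ and $a'<a$, then $\sup_k(1+k)^{a'}|Z_k|=O_*(1)$. To see this, bound a high power of the supremum by the corresponding sum.

Let $p_j^M(x)=\xi_je^{m_j}/\sum_i\xi_ie^{m_i}$. Define $p_j^C(x)$ and $p_j^F(x)$ by replacing $e^m$ with $y$ and $X$, respectively. These are the myopic, certainty-equivalent, and full-information probabilities. Omitting $x$ means averaging over it. Put $\Lambda=\log(\sum_iy_i/\sum_ie^{m_i})$.

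**Lemma 1.** *We have $p_j(x)\ge e^{-B^6\Lambda}p_j^M(x)$. Moderate strategies also satisfy $p_j(x)\le e^{b_j}p_j^M(x)$.*

*Proof.* For a vector $z\ge m$, let $D(z,x)=\log(\sum_i\xi_ie^{z_i}/\sum_i\xi_ie^{m_i})$. The quantity $e^{D(z,x)}-1$ is within a factor $B^2$ of $e^{D(z,0)}-1$. By concavity of $\log(1+\cdot)$, $D(z,x)$ is within a factor $B^2$ of $D(z,0)$. Note that $D(\log y,0)=\Lambda$.

A moderate strategy chooses $j$ if $m_j+x_j+\epsilon_j>\max_{i\ne j}w_i$. It chooses $j$ only if $w_j\ge\max_{i\ne j}(m_i+x_i+\epsilon_i)$. The logit formula gives
$$e^{-D(\log y,x)}p_j^M(x)\le p_j(x)\le e^{b_j}p^M_j(x).$$

For $\Pi^*$, let $\mathcal V$ be the value before shocks and $P_j\mathcal V$ its expectation after a draw of $j$. Put $I_j^*=m_j+\delta(P_j\mathcal V-\mathcal V)$. A free draw can be ignored, so $I^*\ge m$. The optimal choice maximizes $I_j^*+x_j+\epsilon_j$, and

$$G(I^*)=\rho\mathcal V\le\mathbb E_tG(\mu)\le G(\log y).$$

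Subtracting $G(m)$ gives $\mathbb E_xD(I^*,x)\le B^2\Lambda$. Hence $D(I^*,x)\le B^6\Lambda$ for every $x$. Finally, $p_j(x)\ge e^{-D(I^*,x)}p_j^M(x)$. ∎

**Lemma 2.**

*(i) $b_{jk}$, $v_{jk}$, and $y_{jk}-e^{m_{jk}}$ are $O_*(1/(1+k))$.*

*(ii) There is a function $\gamma_j\le1/J$ of $\omega$ with $1/\gamma_j=O_*(J)$ and $p_j(x)\ge\gamma_j$ at every occasion.*

*(iii) At occasion $t$, $X_j-y_j=O_*(\eta_t)$, and $b_j$, $v_j$, and $\Lambda$ are $O_*(\eta_t^2)$.*

*(iv) The negative part of $p_j/p_j^F-1$ is $O_*(\eta_t)$. Its positive part is $O_*(\eta_t)$ for moderate strategies and $O_*(J\eta_t)$ for $\Pi^*$.*

*Proof.* Let $Q_j=\sup_k\mathbb E[e^{|\mu_j|}\mid k\text{ draws}]\ge1$. Doob's inequality gives $Q_j=O_*(1)$. Also $1/Q_j\le e^{m_{jk}}\le y_{jk}\le Q_j$. By (R1), $p_j^F$ and $p_j^C$ are $O_*(1/J)$, and $1/p_j^F=O_*(J)$.

For any posterior, write $\zeta=\mu-m$. Taylor's theorem gives the following, with expectations taken under that posterior:

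$$|X-e^m|\le e^m|\zeta|e^{|\zeta|},\qquad b\le e^{-m}y-1\le\mathbb E[\zeta^2e^{|\zeta|}],\qquad v\le\mathbb E(X-e^m)^2. \tag{B2}$$

(i) Let $\bar q$ be the mean of $k\ge1$ draws. The Marcinkiewicz–Zygmund inequality, applied given $\theta_j$, yields $\mu_j-\bar q=O_*(k^{-1/2})$. Subtracting the conditional expectation given the draws yields $\mu_j-m_{jk}=O_*((1+k)^{-1/2})$. This also holds for $k=0$. Now apply (B2).

(ii) Let $\bar Q$ be the average of the $Q_i$. Then $e^\Lambda\le\bar Q^2$ and $p_j^M(x)\ge1/(B^2JQ_j\bar Q)$. By Lemma 1 we may take $\gamma_j=1/(B^2JQ_j\bar Q^{1+2B^6})$.

(iii) Given $\omega$, the count $n_j$ stochastically dominates a binomial variable with parameters $t$ and $\gamma_j$. The standard bound on inverse binomial moments gives
$$\mathbb E[(1+n_j)^{-r}\mid\omega]\le C_r(1+t\gamma_j)^{-r}\le C_r(J\gamma_j)^{-r}(1+t/J)^{-r}.$$
Thus $(1+n_j)^{-\alpha}=O_*(\eta_t)$. By (R2), $\sup_k(1+k)^\alpha|\mu_j-m_{jk}|=O_*(1)$, so $\mu_j-m_j=O_*(\eta_t)$. Apply (B2) and the inequality $\Lambda\le\sum_i(y_i-e^{m_i})/\sum_ie^{m_i}$.

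(iv) We have
$$\frac{p_j^M(x)}{p_j^F(x)}=e^{m_j-\mu_j}\Big(1+\frac{\sum_i\xi_i(X_i-e^{m_i})}{\sum_i\xi_ie^{m_i}}\Big).$$
The supremum over $x$ of its distance from 1 is $O_*(\eta_t)$. Lemma 1 now gives every claim except the last. For that one, probabilities sum to one, so $p_j-p_j^F\le\sum_i(p_i^F-p_i)^+=O_*(\eta_t)$. ∎

## Appendix C. Total Charges Barely Depend on the Strategy

A *charge schedule* is a family of nonnegative functions $\chi_{jk}$ of $\omega$ with $\chi_{jk}=O_*(1/(1+k))$. The consumer pays $\chi_{jk}$ at her $(k+1)$th purchase of $j$. Her expected total payment is

$$T_\chi(\Pi)=\Big\langle\sum_jp_j\,\mathbb E_t\chi_{jn_j}\Big\rangle .$$

**Lemma 3.** *There is a number $\Phi_\chi$, independent of the strategy, such that $|T_\chi(\Pi)-\Phi_\chi|\le C\Delta$ for moderate $\Pi$, and*
$$-C\Delta\le T_\chi(\Pi^*)-\Phi_\chi\le CJ\Delta .$$

*Proof.* Fix $j$. Let $g=p_j^F/(\rho+\delta p_j^F)\le1$ and
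$$\Psi_{jk}=\sum_{i\ge0}g(\delta g)^i\chi_{j,k+i}.$$
Then $\Psi_{jk}=g(\chi_{jk}+\delta\Psi_{j,k+1})$, or equivalently

$$\rho\Psi_{jk}=p_j^F\big[\chi_{jk}+\delta(\Psi_{j,k+1}-\Psi_{jk})\big]. \tag{C1}$$

By (R2), $\sup_k(1+k)^{2\alpha}\chi_{jk}=O_*(1)$. Also $(1-\delta g)^{-1}\le1+p_j^F/\rho=O_*(1/(J\rho))$. Hence $\sup_k\Psi_{jk}=O_*((J\rho)^{2\alpha-1})$.

Let $n$ and $n'$ be the counts of $j$ before and after occasion $t$. Given $\omega$ and the history, (C1) shows that

$$\mathbf 1\{a_t=j\}\chi_{jn}+\delta\Psi_{jn'}-\Psi_{jn}$$

has mean $(p_j/p_j^F-1)\rho\Psi_{jn}$. Multiply by $\delta^t$ and sum over $t$ and $j$. With $\Phi_\chi=\sum_j\mathbb E\Psi_{j0}$, the sum telescopes to

$$T_\chi(\Pi)-\Phi_\chi=\rho\sum_j\big\langle(p_j/p_j^F-1)\Psi_{jn_j}\big\rangle .$$

Apply Lemma 2(iv) and (B1), noting that $J(J\rho)^\alpha(J\rho)^{2\alpha-1}=\Delta$. ∎

## Appendix D. Proof of Theorem 1

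**Step 1: Accounting.** Expected utility at occasion $t$ is $G(\log y)-\ell_t-\sum_jp_jb_j$. Put $\Gamma_t=G(\log y)-\mathbb E_tG(\mu)$. Then

$$R(\Pi)=L(\Pi)+T_b(\Pi)-\langle\Gamma\rangle. \tag{D1}$$

We also need a lower bound on $\ell_t$. Given the history and $x$,
$$\mathbb E[\epsilon_{a_t}+\log p_{a_t}(x)]\le\mathbb E\max_j[\epsilon_j+\log p_j(x)],$$
and the right side is Euler's constant. Substituting in the definition of $\ell_t$ gives the first inequality below. The others are standard properties of relative entropy.

$$\ell_t\ge\mathbb E_x\mathrm{KL}\big(p(x)\,\|\,p^C(x)\big)\ge\mathrm{KL}(p\,\|\,p^C)\ge\sum_j\Big(\sqrt{p_j}-\sqrt{p_j^C}\Big)^2. \tag{D2}$$

**Step 2: $\Gamma_t$ is almost a sum of charges.** Fix $x$. Put $S=\xi\cdot X$, $Y=\xi\cdot y$, and $z=S/Y-1$. Then $\Gamma_t=\mathbb E_x\mathbb E_t[z-\log(1+z)]$, and

$$\big|z-\log(1+z)-z^2/2+z^3/3\big|=\Big|\int_0^z\frac{u^3}{1+u}\,du\Big|\le z^4\max(1,Y/S).$$

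Given the history, the $X_i-y_i$ are independent with mean zero. The Marcinkiewicz–Zygmund inequality, Lemma 2(iii), and (R1) give $z=O_*(\eta_t/\sqrt J)$ and $Y/S=O_*(1)$. Independence also gives
$$\mathbb E_tz^3=Y^{-3}\sum_i\xi_i^3\,\mathbb E_t(X_i-y_i)^3=O_*(\eta_t^3/J^2).$$
These bounds are uniform in $x$. For a positive vector $u$, define

$$\phi_j(u)=\frac{\mathbb E_x[\xi_j^2/(\xi\cdot u)^2]}{2\,\mathbb E_x[\xi_j/(\xi\cdot u)]}.$$

Since $\mathbb E_tz^2=\sum_j\xi_j^2v_j/Y^2$ and $p_j^C=y_j\mathbb E_x[\xi_j/Y]$,

$$\Gamma_t=\sum_jp_j^C\,\frac{v_j}{y_j}\,\phi_j(y)+O_*(\eta_t^3/J^2).$$

The bounds on $\xi$ imply $\phi_j(u)\le C/\sum_lu_l$ and $|\partial_i^2\phi_j(u)|\le C/(\sum_lu_l)^3$. Replace $y_i$ by $X_i$ in $\phi_j$, one coordinate at a time. Each first-order term has conditional mean zero. Each remainder is at most
$$C(X_i-y_i)^2\Big(\sum_l\min(X_l,y_l)\Big)^{-3}=O_*(\eta_t^2/J^3).$$
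Thus $\mathbb E_t\phi_j(X)-\phi_j(y)=O_*(\eta_t^2/J^2)$.

Define $\chi_{jk}=J(v_{jk}/y_{jk})\phi_j(X)$. By Lemma 2(i), this is a charge schedule. Put $e_j=\mathbb E_t\chi_{jn_j}/J=O_*(\eta_t^2/J)$. We have shown that

$$\Gamma_t=\sum_jp_j^Ce_j+O_*(\eta_t^3/J^2). \tag{D3}$$

**Step 3: Comparing strategies.** Factor $p_j-p_j^C$ as a difference of squares and use (D2):

$$\Big|\sum_j(p_j-p_j^C)e_j\Big|\le\frac{\ell_t}2+\sum_j(p_j+p_j^C)e_j^2 .$$

By (B1), $\langle\sum_jp_j^Ce_j^2\rangle\le C/J$. Each charge is paid at most once, so Jensen's inequality gives

$$\Big\langle\sum_jp_je_j^2\Big\rangle\le J^{-2}\sum_{j,k}\mathbb E\chi_{jk}^2\le C/J .$$

The remainder in (D3) also sums to at most $C/J$. Hence (D1) becomes

$$\big|R(\Pi)-L(\Pi)-T_b(\Pi)+T_\chi(\Pi)/J\big|\le L(\Pi)/2+C/J .$$

Let $\Phi=\Phi_b-\Phi_\chi/J$. For moderate $\Pi$, Lemma 3 gives

$$|R(\Pi)-L(\Pi)-\Phi|\le L(\Pi)/2+C\mathcal E. \tag{D4}$$

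For $\Pi^*$, use the lower bound on $T_b$ and the upper bound on $T_\chi$:
$$R^*\ge\Phi+L(\Pi^*)/2-C\mathcal E .$$
Since $L(\Pi_C)=0$, we also have $R^*\le R(\Pi_C)\le\Phi+C\mathcal E$. Therefore $L(\Pi^*)\le C\mathcal E$ and $|R^*-\Phi|\le C\mathcal E$. With (D4), this proves (b), (c), and the claim about $\Pi_C$ in (a).

**Step 4: Whittle's index.** By (c), it remains to show that $L(\Pi_W)\le C\mathcal E$. Fix an occasion and a brand $j$ with $n$ past purchases, and drop the subscript. Put $d(\lambda)=\log y-I(\lambda)\in[0,b]$. By (A1) and $I\ge m$,

$$d(\lambda)\le e^{-m}(y-e^I)\le e^{-m}(1+Bye^{-\lambda})\big[f(y)-f(e^I)\big]. \tag{D5}$$

We bound the bracket in two parts. First, (A1) gives $f(y)-\mathbb E_tf(X)\le B^2e^{-\lambda}v$.

Second, let $U_k$ be the sub-problem's value after $k$ draws. Proposition 1(a) gives $\delta(PU_k-U_k)\le b_k$. It also gives
$$e^\lambda\rho U_k\ge f(e^{m_k})\ge f(y_k)-(y_k-e^{m_k})\ge\mathbb E[f(X)\mid k\text{ draws}]-(y_k-e^{m_k}).$$
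Since $f(e^I)=e^\lambda\rho U_n$, telescoping over $K$ further draws yields

$$\mathbb E_tf(X)-f(e^I)\le\mathbb E_t\big[y_{n+K}-e^{m_{n+K}}\big]+\frac{e^\lambda\rho}{\delta}\sum_{i<K}\mathbb E_tb_{n+i}.$$

Take $K=\lceil1/(J\rho)\rceil$, and note that $\delta\ge1/2$. By Lemma 2(i) and (R2), the first term is $O_*(K^{-2\alpha})$ and the sum is $O_*(K^{1-2\alpha})$. So (D5) gives

$$d(\lambda)\le Z(1+e^{-\lambda})\big[\eta_t^2e^{-\lambda}+(J\rho)^{2\alpha}(1+e^\lambda/J)\big], \tag{D6}$$

where $Z=O_*(1)$ depends on the history but not on $\lambda$.

Let $\bar w=\max_{i\ne j}w_i$ and $N=e^{\bar w}$. Given the history and $x$, the variable $1/N$ is exponential with rate $\sum_{i\ne j}\xi_iy_i$. Hence $1/N=O_*(1/J)$. Let $\bar d$ be the supremum of $d$ on $[\bar w-b,\bar w]$. By (D6), $\bar d\le A_1+A_2$, where
$$A_1=Z'\eta_t^2/J,\qquad A_2=Z'(J\rho)^{2\alpha}(1+N/J),\qquad Z'=O_*(1).$$
Since also $\bar d\le b$, we have $\bar d^{\,2}\le A_1^2+2bA_2$.

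Suppose $j$ has the highest score $w_j$, but $\Pi_W$ chooses $a\ne j$. Then
$$\bar w-b\le w_j-b\le W_j\le W_a\le w_a\le\bar w .$$
The shortfall therefore satisfies $w_j-w_a\le w_j-W_j=d(W_j)\le\bar d$. It also follows that $w_j\in[\bar w,\bar w+\bar d]$.

Given the history and the rivals' shocks, $w_j$ has density at most $ye^{-u}$ at $u$. The event thus has conditional probability at most $y\bar d/N$. So brand $j$ contributes at most $\mathbb E[y\bar d^{\,2}/N]$ to $\mathbb E\ell_t$. Summing over brands,

$$\mathbb E\ell_t\le C\big[\eta_t^4/J^2+\eta_t^2(J\rho)^{2\alpha}\big].$$

By (B1), $L(\Pi_W)\le C[1/J+J(J\rho)^{4\alpha-1}]$. This is at most $C\mathcal E$ because $4\alpha-1\ge\kappa$. ∎

## Appendix E. Proofs of Proposition 2 and the Corollary

*Proposition 2.* Here $b_{jk}$ is half the posterior variance. It is the same for every brand and nonincreasing in $k$, and $g=b_{j0}-b_{j1}>0$.

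Given $x$, we have $p_j^C(x)=p_j^M(x)e^{b_j-D}$, where $D=D(\log y,x)$ does not depend on $j$. Either all untried brands or all tried brands satisfy $|b_j-D|\ge g/2$. Let $P_0$ and $P_1$ be the myopic probabilities of the two groups given $x$. Applying the last inequality of (D2) at each $x$,

$$\ell_t\ge(1-e^{-g/4})^2\,\mathbb E_x[P_0P_1].$$

Take $J/4\le t\le J/2$. At least half the brands are untried. By Lemma 2(ii) and the arithmetic–harmonic mean inequality, $P_0\ge\pi:=J^2/(4\sum_i\gamma_i^{-1})$, and $1/\pi=O_*(1)$. Also $P_1\ge\sum_j\gamma_j\mathbf 1\{n_j\ge1\}$, and
$$\Pr(n_j\ge1\mid\omega)\ge1-e^{-t\gamma_j}\ge J\gamma_j/8 .$$
Therefore
$$\mathbb E[P_0P_1]\ge\frac J8\sum_j\mathbb E[\pi\gamma_j^2]\ge\frac J8\sum_j\frac1{\mathbb E[1/(\pi\gamma_j^2)]}\ge\frac1C .$$

There are at least $J/8$ such occasions, and $\delta^t\ge1-t\rho\ge1/2$ at each. Thus $L(\Pi_M)\ge2cJ$ for some $c>0$. Apply Theorem 1(c). ∎

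*Corollary.* The two laws differ only in their conditional choice probabilities. By the chain rule and (D2), the relative entropy is at most $\sum_{t<T}\mathbb E\ell_t\le\delta^{-T}L(\Pi^*)$. Since $\rho\le1/2$ and $T\le1/\rho$, we have $\delta^{-T}\le4$. Apply Theorem 1(b). ∎

## Appendix F. Proof of Theorem 2

Fix the history and write $\mathbb E$ for $\mathbb E_t$. Let $K_j(s)=s+c_j(s)$ and $S=\sum_iX_i$. By Jensen's inequality,

$$K_j'=K_j\,\mathbb E\frac1{s+X_j}\ge1,\qquad K_j''=-K_j\operatorname{Var}\frac1{s+X_j}\le0,\qquad K_j\le s+y_j .$$

So $c_j$ is nondecreasing and concave, with $e^{m_j}=c_j(0)\le c_j\le y_j$. It follows that $\beta_j$ is nondecreasing and concave, with $\beta_j(0)=0$ and $\beta_j\le b_j$. Thus $\Pi_R$ is moderate, and $\chi_{jk}=\beta_{jk}(S_{-j})$ is a charge schedule.

The first lemma says that the adjusted scores are collectively optimistic.

**Lemma 4.** $G(m+h)\ge\mathbb EG(\mu)$.

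*Proof.* Add a known brand of weight $z\ge0$. Define

$$K(z)=e^{\mathbb E\log(z+S)},\qquad H_j(z)=e^{\mathbb E\log c_j(z+S_{-j})},\qquad F(z)=\frac{z+\sum_jH_j(z)}{K(z)} .$$

The claim is $F(0)\ge1$. The function $F$ is continuous on $[0,\infty)$. It tends to 1 at infinity because $H_j\le y_j$ and $z\le K(z)\le z+\mathbb ES$. It suffices to show that $F'\le0$ for $z>0$.

Put $\pi_j(s)=\mathbb E[X_j/(s+X_j)]$. Differentiating $c_j/K_j=1-s/K_j$ gives
$$\big(\log(c_j/K_j)\big)'=-\pi_j/c_j .$$
By independence, $\log K(z)=\mathbb E\log K_j(z+S_{-j})$. Hence, with $\pi_j$ and $c_j$ evaluated at $z+S_{-j}$,

$$K\cdot(H_j/K)'=-H_j\,\mathbb E\frac{\pi_j}{c_j}\le-H_j\,\mathbb E\pi_j\;\mathbb E\frac1{c_j}\le-\mathbb E\pi_j=-\mathbb E\frac{X_j}{z+S}.$$

The first inequality holds because $\pi_j$ and $1/c_j$ are nonincreasing functions of the same variable, so their covariance is nonnegative. The second is Jensen's inequality. Finally,
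$$K\cdot(z/K)'=\mathbb E\frac S{z+S}.$$
Adding these relations gives $KF'\le0$. ∎

The second lemma says that no strategy can escape half the charges.

**Lemma 5.** *Under any strategy, expected regret at the current occasion is at least $\frac12\sum_jp_jh_j$.*

*Proof.* Let $u_i=\mu_i+\epsilon_i$, and let $a$ be the chosen brand. Set $\tilde u_j=u_j$ if $a=j$, and $\tilde u_j=\max_{i\ne j}u_i$ otherwise.

Each gap $\max_iu_i-\tilde u_j$ is at most the realized regret $\max_iu_i-u_a$. It is zero unless $j$ is the chosen brand or the best brand. The gaps therefore sum to at most twice the regret.

Now condition on the rivals' qualities, and replace $\mu_j$ by the constant $m_j+\beta_j(S_{-j})$ while keeping $a$ unchanged. By the definition of $c_j$, the mean of $\max_iu_i$ does not change. The mean of $\tilde u_j$ rises by $p_j\beta_j(S_{-j})$, because $(a,\epsilon)$ is independent of $\mu$ given the history. The new gap is still nonnegative. The original gap therefore has conditional mean at least $p_j\beta_j(S_{-j})$. Average over the rivals' qualities and sum over $j$. ∎

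*Proof of the theorem.* Under $\Pi_R$, expected regret at an occasion is
$$\mathbb E_tG(\mu)-G(m+h)+\sum_jp_jh_j .$$
By Lemma 4 this is at most $\sum_jp_jh_j$. Lemmas 3 and 5 then give

$$R(\Pi_R)\le T_\chi(\Pi_R)\le T_\chi(\Pi^*)+C\Delta\le2R^*+C\Delta .$$

If only brand $j$ is uncertain, the other bonuses are zero. The single gap for $j$ in Lemma 5 then gives $T_\chi(\Pi^*)\le R^*$. ∎

*Extension in §7.1.* Apply Lemmas 4 and 5 given $x$, with weights $\xi_iX_i$. The resulting bonus is $h_j(x)=\mathbb E_t\beta_j(\sum_{i\ne j}\xi_iX_i/\xi_j)$. Put $h_j^-=\mathbb E_t\beta_j(S_{-j}/B^2)$. Since $\beta_j$ is nondecreasing and concave with $\beta_j(0)=0$, we have $h_j^-\le h_j(x)\le B^4h_j^-$.

Use the schedule $\chi_{jk}=\beta_{jk}(S_{-j}/B^2)$. Then $R(\Pi_R)\le B^4T_\chi(\Pi_R)$ and $T_\chi(\Pi^*)\le2R^*$. Lemma 3 gives $R(\Pi_R)\le2B^4R^*+C\Delta$. ∎
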